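# Weisfeiler and Lehman Go Stable: A Short Proof of the Expressive Power of Simplicial Message Passing

Claude

*Autonomous unpublished manuscript*

## Abstract

Passing messages between the cliques of a graph reveals structure that messages between nodes miss. Bodnar et al. (2021a) made this precise. Their Simplicial Weisfeiler-Lehman (SWL) test and the matching Message Passing Simplicial Networks (MPSNs) are strictly more powerful than WL and not less powerful than 3-WL, even with two of their four adjacencies removed. We give a self-contained proof built on two short inductions. The first shows that every message passing scheme is a function of one stable colouring, which replaces all the separate comparisons between tests and networks. The second applies the definition of $k$-WL directly to a parity construction. It works for every $k$ and needs no strongly regular graphs, folklore WL or pebble games.

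## 1. Introduction

Colour refinement is the usual yardstick for learning on graphs. Message passing graph neural networks distinguish at most the graphs that the Weisfeiler-Lehman (WL) test does, and injective layers attain this bound (Xu et al., 2019; Morris et al., 2019). In particular, these networks cannot tell two triangles from a hexagon.

Bodnar et al. (2021a) removed this obstacle by treating cliques as simplices that exchange messages. Their main result has three parts:

1. SWL needs only boundary and upper adjacencies (their Theorem 6).
2. On clique complexes, SWL is strictly more powerful than WL and distinguishes graphs that 3-WL does not (their Theorems 7 and 8).
3. MPSNs are bounded by SWL and can attain its power (their Lemma 9, Theorem 10 and Corollary 11).

The original proof compares procedures two at a time, round by round. This takes five inductions, one of which runs two tests at different speeds. A sixth analyses the folklore 2-WL test on strongly regular graphs, and an external equivalence transfers the conclusion to 3-WL. Baris (2026) has a cleaner version of the two-speed comparison, but it still decodes nested hashes and treats one pair of rules.

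We avoid comparing rounds. Once the test with two adjacencies has stabilised, the colour of a simplex determines the colours seen through all four. No message passing rule can then split a colour class, and every comparison above follows at once. For the separation from 3-WL, we use two graphs that differ by one parity defect, which can always be moved away from the vertices under inspection.

The theorems are known, and our contribution is the shorter proof. Section 5 credits its ingredients. The Appendix contains the complete argument, which invokes no external theorem. The results of Bodnar et al. on linear regions, convolutions and equivariance are separate and are not treated here.

## 2. Background

All graphs are finite and simple.

**Definition 1.** A *simplicial complex* $\mathcal K$ is a finite family of non-empty finite sets, called *simplices*, that contains every non-empty subset of each of its members. The dimension of $\sigma$ is $|\sigma|-1$. For simplices $\delta,\sigma$, we write $\delta\prec\sigma$ if $\delta\subset\sigma$ and $|\delta|=|\sigma|-1$. The *boundary* of $\sigma$ is $\mathcal B(\sigma)=\{\delta:\delta\prec\sigma\}$ and its *co-boundary* is $\mathcal C(\sigma)=\{\delta:\sigma\prec\delta\}$.

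A vertex has empty boundary, and any other simplex has $|\sigma|\ge2$ boundary simplices. We write $|\mathcal K|$ for the number of simplices. The *clique complex* of a graph consists of its non-empty cliques.

**Definition 2.** A *colouring* is any function $\sigma\mapsto c_\sigma$ on $\mathcal K$. It gives each simplex four multi-sets:

$$
\begin{aligned}
c_{\mathcal B}(\sigma)&=\{\!\{c_\delta:\delta\prec\sigma\}\!\}, &
c_\downarrow(\sigma)&=\{\!\{(c_\tau,c_\delta):\delta\prec\sigma,\ \delta\prec\tau,\ \tau\ne\sigma\}\!\},\\
c_{\mathcal C}(\sigma)&=\{\!\{c_\delta:\sigma\prec\delta\}\!\}, &
c_\uparrow(\sigma)&=\{\!\{(c_\tau,c_\delta):\sigma\prec\delta,\ \tau\prec\delta,\ \tau\ne\sigma\}\!\}.
\end{aligned}
$$

The shared simplex $\delta$ is $\sigma\cap\tau$ for a *lower* neighbour $\tau$ and $\sigma\cup\tau$ for an *upper* neighbour.

For functions $x,y$ on $\mathcal K$, we say that $x$ *determines* $y$ if $y=f\circ x$ for some $f$. Two complexes are compared by colouring their disjoint union. A colouring *separates* them if their colour histograms differ in some dimension. Equal histograms stay equal when $f$ is applied, so:

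$$
\text{if $x$ determines $y$ and $y$ separates two complexes, then so does $x$.}\tag{1}
$$

## 3. The Simplicial WL Test

One definition covers all the simplicial tests and networks we need, together with WL.

**Definition 3.** A *scheme* on $\mathcal K$ is a finite or infinite sequence of colourings $h^0,h^1,\dots$ in which $h^0$ is constant and

$$
h^{t+1}_\sigma=F_t\big(h^t_\sigma,\ h^t_{\mathcal B}(\sigma),\ h^t_{\mathcal C}(\sigma),\ h^t_\downarrow(\sigma),\ h^t_\uparrow(\sigma)\big)\tag{2}
$$

for arbitrary functions $F_t$. It is *faithful* if each $h^{t+1}$ determines $h^t$, $h^t_{\mathcal B}$ and $h^t_\uparrow$. It *distinguishes* two complexes if some $h^t$ separates them.

*SWL* is the scheme in which $F_t$ is an injective hash of all five arguments. *Sparse SWL* hashes only $h^t_\sigma$, $h^t_{\mathcal B}(\sigma)$ and $h^t_\uparrow(\sigma)$. Both are faithful. Rules that depend on the dimension are also schemes, since the size of $h^t_{\mathcal B}(\sigma)$ reveals it.

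A faithful scheme eventually knows everything that any scheme can compute.

**Theorem 4.** *Let $a$ be a faithful scheme and $h$ any scheme on $\mathcal K$. If $L\ge|\mathcal K|$, then $a^L$ determines $h^t$ for every $t$.*

Either version of SWL can play the role of $a$, which gives the first part of the main result.

**Theorem 5.** *SWL and sparse SWL distinguish exactly the same pairs of simplicial complexes.*

**Clique Complexes and the WL Hierarchy.** SWL is applied to graphs through their clique complexes. It then sees immediately whether a graph has a clique of a given size. The $k$-WL test, recalled in Appendix A.1, can miss this.

**Proposition 6.** *For every $k\ge2$, there are two graphs that $k$-WL does not distinguish, exactly one of which contains a $(k+1)$-clique.*

This leads to the second part.

**Theorem 7.** *With the clique complex lifting, SWL and sparse SWL satisfy the following.*

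1. *They distinguish every pair of graphs that WL distinguishes, and some pair that it does not.*
2. *For every $k\ge2$, they distinguish some pair of graphs that $k$-WL does not.*

The case $k=3$ of the second statement is what Bodnar et al. (2021a) call being *not less powerful than 3-WL*. Our pair for $k=3$, like theirs, has 16 vertices per graph and needs only simplices of dimension at most three.

## 4. Message Passing Simplicial Networks

**MPSN.** We use the setting of the original expressivity results, with unoriented complexes and constant initial features. For each adjacency $r\in\{\mathcal B,\mathcal C,\downarrow,\uparrow\}$, a layer computes

$$
m_r(\sigma)=\mathrm{AGG}_r\{\!\{M_r(h^t_\sigma,z):z\in h^t_r(\sigma)\}\!\}.
$$

It then sets

$$
h^{t+1}_\sigma=U\big(h^t_\sigma,m_{\mathcal B}(\sigma),m_{\mathcal C}(\sigma),m_\downarrow(\sigma),m_\uparrow(\sigma)\big).
$$

These functions may vary between layers. After $L$ layers, a readout is applied to the histograms of $h^L$, one for each dimension. The network distinguishes two complexes if its outputs on them differ.

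We call an MPSN *injective* if $M_{\mathcal B}$, $M_\uparrow$, their aggregators, $U$ and the readout are injective on the arguments that occur. The other two messages may be arbitrary or absent.

**Expressive Power.** The features of an MPSN form a scheme, so Theorem 4 also gives the third part.

**Theorem 8.**

1. *SWL distinguishes every pair of complexes that some MPSN distinguishes.*
2. *If SWL distinguishes $\mathcal K_1$ and $\mathcal K_2$, then so does every injective MPSN with at least $|\mathcal K_1|+|\mathcal K_2|$ layers.*
3. *For every $N$, some MPSN is as powerful as SWL on all complexes with at most $N$ simplices, using only boundary and upper messages, sums and ReLU perceptrons.*

*Consequently, Theorem 7 also holds for MPSNs with sufficiently many layers.*

## 5. Discussion and Conclusion

**Comparing Refinement Rules.** Bodnar et al. (2021b) extended the removal of adjacencies to regular cell complexes, and Choi et al. (2026) study it for graded posets. Jogl et al. (2022) simulate cellular WL by ordinary WL on a transformed graph. Vialle et al. (2026) show that boundaries and co-boundaries also suffice.

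The closest argument to ours is that of Baris (2026, Theorem 4.1), who proves that $2t$ rounds of refinement on the Hasse graph recover $t$ rounds of the full rule. The deletion of one colour in our equation (3) appears there inside a two-round decoding. The recovery of co-boundaries from upper adjacencies by counting is due to Bodnar et al. (2021a). We use each step once, on a single colouring, through the classical principle that refinement cannot split a stable partition (see Berkholz et al., 2017). This removes both the nested decoding and the need for a new induction for each pair of procedures. It does not yield the factor-two bound on rounds, which is no part of the statements proved here.

**Parity Constructions.** The graphs of Proposition 6, and the idea of moving a defect out of sight, go back to Cai et al. (1992). We use the version and the flips of Roberson (2022, Definition 3.1 and Lemma 3.2), with a complete base graph. Neuen (2024) treats these graphs through treewidth and the bijective pebble game. The consequence for SWL at every $k$ is noted, citing Neuen, in *3-WL in Depth* (2027, Appendix E.7). Our proof turns the game strategy into an equality of colours that can be checked from the update rule, so no characterisation of $k$-WL is required.

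**Beyond Simplices.** The proof of Theorem 4 uses only one property of the finite relation $\prec$: a non-empty boundary has at least two members. It therefore applies unchanged to finite regular cell complexes. It also allows arbitrary input features shared by the two schemes, because a faithful scheme retains its initial colouring.

**Conclusion.** The expressive power of simplicial message passing rests on two facts. A colouring that is stable for boundary and upper adjacencies is stable for all four, and $k-1$ vertices always miss two out of $k+1$ parts. Each fact drives one short induction.

# Appendix

## A. Proofs of the Expressivity Results

**Definition 9.** A colouring $c$ is *stable* if it determines $c_{\mathcal B}$ and $c_\uparrow$.

**Lemma 10.** *A stable colouring $c$ also determines $c_{\mathcal C}$ and $c_\downarrow$.*

**Proof.** Each $\delta\in\mathcal C(\sigma)$ contributes $|\mathcal B(\delta)|-1\ge1$ pairs with second entry $c_\delta$ to $c_\uparrow(\sigma)$. By stability, this number depends only on $c_\delta$. Dividing the multiplicity of each second entry by it recovers $c_{\mathcal C}(\sigma)$ from $c_\uparrow(\sigma)$. Hence $c$ determines $c_{\mathcal C}$.

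Grouping lower neighbours by their shared simplex gives

$$
c_\downarrow(\sigma)=\biguplus_{\delta\in\mathcal B(\sigma)}\{\!\{(x,c_\delta):x\in c_{\mathcal C}(\delta)-c_\sigma\}\!\},\tag{3}
$$

where the minus sign deletes one occurrence. By the first paragraph, each term depends only on $c_\delta$ and $c_\sigma$. The union therefore depends only on $c_{\mathcal B}(\sigma)$ and $c_\sigma$, and hence only on $c_\sigma$. ∎

**Proof of Theorem 4.** Each round of $a$ refines the previous partition of $\mathcal K$, and there are at most $|\mathcal K|$ classes. So for some $T<|\mathcal K|$, the colourings $c=a^T$ and $a^{T+1}$ have the same classes. By faithfulness, $c$ is stable and $a^L$ determines $c$.

We show by induction that $c$ determines every $h^t$. This is clear for the constant $h^0$. If $h^t=f\circ c$, the five arguments in (2) are obtained by applying $f$ to the colours in

$$
c_\sigma,\quad c_{\mathcal B}(\sigma),\quad c_{\mathcal C}(\sigma),\quad c_\downarrow(\sigma),\quad c_\uparrow(\sigma).
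$$

By Lemma 10, these depend only on $c_\sigma$. So does $h^{t+1}_\sigma$. ∎

Taking $h=a$ in this proof also shows that the usual stopping rule, which halts SWL when no class splits, gives the same verdict as Definition 3.

**Proof of Theorem 5.** Both tests are faithful. Apply Theorem 4 and (1) in each direction. ∎

**Proof of Theorem 7.** Consider the scheme that hashes $h^t_\sigma$ with the multi-set of first entries of $h^t_\uparrow(\sigma)$. On the vertices of a clique complex, it is exactly WL. By Theorem 4 and (1), both versions of SWL distinguish every pair that WL does.

Two disjoint triangles and a hexagon are both 2-regular on six vertices, so WL gives all their vertices the same colour in every round. Only the first clique complex has a 2-simplex, so the initial colouring already separates the complexes. Likewise, for the pair in Proposition 6, proved below, only one clique complex has a $k$-simplex. ∎

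**Proof of Theorem 8.** The features of an MPSN form a scheme, and its outputs can differ only if $h^L$ separates the complexes. Part 1 follows from Theorem 4 and (1), with SWL as $a$.

In an injective MPSN, inverting $U$, the aggregators and the message functions recovers $h^t_\sigma$, $h^t_{\mathcal B}(\sigma)$ and $h^t_\uparrow(\sigma)$ from $h^{t+1}_\sigma$. Its scheme is thus faithful. By Theorem 4 and (1), with the network as $a$, its last layer separates the complexes. The injective readout then gives part 2.

For part 3, we build $2N$ injective layers in succession. There are finitely many complexes with at most $N$ simplices up to isomorphism, so each function receives finitely many arguments. Let each message function send its $i$-th argument to $(N+1)^i$. A sum of at most $N$ such messages shows their multiplicities as digits in base $N+1$. Let $U$ number its arguments injectively, and let the readout sum the same kind of code in each dimension. Every real function on a finite subset of $\mathbb R^d$ is realised by a ReLU perceptron: project the set injectively onto a line and interpolate piecewise linearly. Part 2 now applies. ∎

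### A.1. Higher-Order WL and Parity Graphs

**$k$-WL.** We follow the convention of Bodnar et al. (2021a). The initial colour $\chi^0_G(\mathbf v)$ of a tuple $\mathbf v\in V(G)^k$ records which of its entries are equal and which are adjacent. Write $\mathbf v[j,w]$ for $\mathbf v$ with its $j$-th entry replaced by $w$. The colour $\chi^{t+1}_G(\mathbf v)$ is an injective hash of $\chi^t_G(\mathbf v)$ and the list of multi-sets

$$
\{\!\{\chi^t_G(\mathbf v[j,w]):w\in V(G)\}\!\},\qquad j=1,\dots,k.\tag{4}
$$

All graphs use the same hash, so isomorphisms preserve colours. Two graphs are distinguished if their histograms of tuple colours differ in some round.

**Parity Graphs.** Let $I=\{0,\dots,k\}$. Consider the graph $X$ whose vertices are the pairs $(p,S)$ with $p\in I$ and $S\subseteq I\setminus\{p\}$. We say that $(p,S)$ lies in *part* $p$, and that it is *even* or *odd* according to $|S|$. Vertices $(p,S)$ and $(q,T)$ are adjacent when

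$$
p\ne q\quad\text{and}\quad(q\in S\iff p\in T).
$$

Let $G$ be the subgraph induced by the even vertices. Let $H_p$ be induced by the odd vertices of part $p$ and the even vertices of all other parts. Thus $G$ and $H_p$ coincide outside part $p$.

For $p\ne q$, the *flip* $\varphi_{pq}$ acts by

$$
(p,S)\mapsto(p,S\mathbin\triangle\{q\}),\qquad(q,T)\mapsto(q,T\mathbin\triangle\{p\}),
$$

and fixes all other vertices. It negates both sides of the adjacency condition between parts $p$ and $q$, and affects no other adjacency condition. It is therefore an automorphism of $X$. Since it reverses parity in exactly these two parts, it maps $H_q$ isomorphically onto $H_p$, keeping every vertex in its part.

**Lemma 11.** *If $\mathbf v\in V(G)^k$ misses part $p$, then $\chi^t_G(\mathbf v)=\chi^t_{H_p}(\mathbf v)$ for all $t$.*

**Proof.** We use induction on $t$, for all $p$ and $\mathbf v$ together. The case $t=0$ holds because the two graphs coincide outside part $p$.

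For the step, it suffices to match the multi-sets (4) in $G$ and $H_p$. Fix $j$. The $k-1$ entries other than the $j$-th miss at least two of the $k+1$ parts, so they miss $p$ and some $q\ne p$. In particular, $\varphi_{pq}$ fixes them. Let $w\in V(G)$.

- If $w$ is outside part $p$, then $\mathbf v[j,w]$ misses $p$. By induction,
$$\chi^t_G(\mathbf v[j,w])=\chi^t_{H_p}(\mathbf v[j,w]).$$
- If $w$ is in part $p$, then $\mathbf v[j,w]$ misses $q$. By induction, followed by the flip,
$$\chi^t_G(\mathbf v[j,w])=\chi^t_{H_q}(\mathbf v[j,w])=\chi^t_{H_p}(\mathbf v[j,\varphi_{pq}(w)]).$$

The map that equals $\varphi_{pq}$ on part $p$ and the identity elsewhere is a bijection $V(G)\to V(H_p)$. Hence the multi-sets agree. ∎

**Proof of Proposition 6.** We take the graphs $G$ and $H_0$. Every $k$-tuple misses some part, so group the tuples of each graph by the least part $p$ that they miss. By Lemma 11, group $p$ has the same histogram in $G$ as in $H_p$, in every round. It also has the same histogram in $H_p$ as in $H_0$, trivially if $p=0$ and by the flip $\varphi_{0p}$ otherwise. Summing over $p$ shows that $k$-WL does not distinguish $G$ from $H_0$.

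The vertices $(p,\varnothing)$ form a $(k+1)$-clique in $G$. Such a clique in $H_0$ would have one vertex $(p,S_p)$ in each part, with $q\in S_p\iff p\in S_q$. This symmetry makes $\sum_p|S_p|$ even. That is impossible, because $|S_0|$ is odd and every other $|S_p|$ is even. ∎
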